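# NONORTHOGONAL BASES BEAT THE KARHUNEN–LOÈVE BASIS IN SPARSE APPROXIMATION, EVEN FOR WHITE NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The smallest error with which a Gaussian signal can be approximated by $K$ columns of a basis or frame is unknown. The natural candidate for the best basis is the Karhunen–Loève basis, which for white noise is any orthonormal basis. We show that this candidate is wrong when $K$ is proportional to the dimension. For white noise, explicit ill-conditioned bases have strictly smaller error per dimension at all sufficiently small and all sufficiently large sparsity ratios. At small ratios and any fixed redundancy, a related construction beats Gaussian random frames and all frames with a sufficiently small restricted isometry constant. For a signal with a non-flat spectrum, the Karhunen–Loève basis is suboptimal at every sparsity ratio. For power-law spectra we find the sharp asymptotic gain: each term in the best basis of large condition number $\kappa$ is worth $2\ln\kappa$ nats of optimal vector quantization.

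***Index Terms*—** frames, hyperplane arrangements, Karhunen–Loève basis, nonlinear approximation, rate-distortion theory, unions of subspaces

## 1. INTRODUCTION

A matrix $T$ of size $N\times M$ represents a signal sparsely if a few of its columns suffice to approximate that signal. For a random signal $y\in\mathbb R^N$, the quality of $T$ at sparsity $K$ is measured by

$$e_K(T)=\mathbf E\inf_{\|u\|_0\le K}\|y-Tu\|^2, \tag{1}$$

where $\|u\|_0$ counts the nonzero entries of $u$. We call $T$ a *frame* if it has rank $N$, and a *basis* if also $M=N$.

Fletcher, Rangan and Goyal [1] studied white Gaussian $y$ with $K/N\to\alpha$. They found the optimal error for an arbitrary union of exponentially many subspaces. They noted that frames do not attain it, and left the error of frames as an open problem. Counting subspaces gives the lower bound

$$\liminf_{N\to\infty}\frac{e_K(T)}N\ \ge\ (1-\alpha)\,\alpha^{\alpha/(1-\alpha)}e^{-2R/(1-\alpha)},\qquad R=\lim\frac1N\ln\binom MK, \tag{2}$$

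for all frames [2]; see also [3] and [4, Theorem 2]. Bounds of this kind are tight for exponentially large frames [4]. Block-diagonal frames match them up to factors polynomial in $1/\alpha$ in the number of columns [5]. Gaussian random frames have been analyzed by the replica method [6, 7]. None of this work identifies the best matrix, even when $M=N$.

For $M=N$ the obvious candidate is the Karhunen–Loève (KL) basis, formed by the eigenvectors of the covariance of $y$. It is optimal for linear approximation. Mallat and Zeitouni [8] conjectured that it also minimizes (1) among orthonormal bases, and Litvak and Tikhomirov [9] proved this up to a constant factor. For white noise and $K=1$, Šidák's inequality [10] shows that it is optimal among all bases.

Exceptions are known in small dimensions. Three dependent standard Gaussians can have a smaller expected minimum square than three independent ones (an example of van Handel reported in [9]), which corresponds to $N=3$ and $K=2$. Repeating such an example in many blocks does not settle the proportional regime, because a large orthonormal basis also gains by moving coefficients between blocks.

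The purpose of this paper is to show that orthogonality is suboptimal in high dimensions, and to measure the loss. The most delicate case is white noise, the setting of [1]. There the signal has no preferred direction, yet bases with nearly dependent columns beat orthonormal ones. For correlated signals, the loss occurs at every sparsity ratio and can be arbitrarily large. These results do not bear on the conjecture of [8], which concerns orthonormal bases only.

We do not determine the exact optimum for white noise. Our margins in that case are small, and intermediate sparsity ratios remain open. Complete proofs are given in Section 6.

## 2. GAUSSIAN SIGNAL MODELS AND BENCHMARKS

Throughout, $g$ is a standard Gaussian scalar. In Sections 2–4, $K=\lfloor\alpha N\rfloor$ and $M=\lfloor\beta N\rfloor$, with fixed *sparsity ratio* $\alpha\in(0,1)$ and *redundancy* $\beta\ge1$.

**Definition 1** *Let $f$ be continuous and positive on $[0,1]$. A centered Gaussian vector $y\in\mathbb R^N$ has* spectrum *$f$ if its covariance has eigenvalues $f(i/N)$, $i=1,\dots,N$. It is* white *if $f\equiv1$. Set*

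$$D_{\rm basis}(\alpha)=\limsup_{N\to\infty}\frac1N\inf_Te_K(T),$$

*where $T$ ranges over all bases. Define $D_{\rm orth}(\alpha)$ in the same way using orthonormal bases.*

We always work in KL coordinates. For $p\in(0,1)$, define $\lambda_p$ and $\psi(p)$ by

$$\Pr(g^2>\lambda_p)=p,\qquad \psi(p)=\mathbf E\big[g^2\mathbf 1_{\{g^2>\lambda_p\}}\big].$$

Thus $\psi(p)$ is the share of the energy of white noise held by the largest fraction $p$ of its coordinates. The following benchmarks follow from standard arguments.

**Proposition 1**

*(a) The KL basis attains*

$$D_{\rm orth}(\alpha)=\max_{\lambda>0}\,[\mathcal L(\lambda)-\lambda\alpha],\qquad \mathcal L(\lambda)=\int_0^1\mathbf E\min\{f(t)g^2,\lambda\}\,dt. \tag{3}$$

*For white $y$, this equals $1-\psi(\alpha)$.*

*(b) Let $y$ be white. If $T$ has unit columns and $\|Tu\|^2\ge(1-\eta)\|u\|^2$ for all $K$-sparse $u$, where $\eta<1$, then*

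$$e_K(T)\ge N-\frac{M\psi(K/M)}{1-\eta}.$$

*(c) If $y$ is white and $T$ has i.i.d. centered Gaussian entries, then*

$$\liminf_{N\to\infty}\mathbf E\,e_K(T)/N\ge1-\beta\psi(\alpha/\beta).$$

The same quantity $1-\beta\psi(\alpha/\beta)$ therefore limits orthonormal bases, near-isometric frames and Gaussian frames. One might expect it to limit all frames.

## 3. APPROXIMATION ERROR BOUNDS FOR WHITE SIGNALS

Our first result shows that it does not.

**Theorem 1** *There is an absolute constant $c_0>0$ with the following property. Let $y$ be white, and suppose $\alpha\ln^2(e\beta/\alpha)\le c_0$. Then there are $N\times M$ frames with*

$$\limsup_{N\to\infty}\frac{e_K(T)}N\ \le\ 1-\beta\psi(\alpha/\beta)-\frac{\alpha}{200}. \tag{4}$$

*For $\beta=1$, one can take the block-diagonal basis with blocks $I_n+L\mathbf 1\mathbf 1^{\mathsf T}$, where $n$ and $L$ depend only on $\alpha$. In particular, $D_{\rm basis}(\alpha)<D_{\rm orth}(\alpha)$ for all sufficiently small $\alpha$.*

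By Proposition 1, Gaussian frames are strictly suboptimal in this range. So is every frame whose lower restricted isometry constant $\eta$ is at most a small constant divided by $\ln(\beta/\alpha)$.

The mechanism is as follows. For large $L$, a set $S$ of columns in one block spans the zero-sum vectors supported on $S$, together with a direction close to $\mathbf 1$. That direction captures one unit of energy on average. The largest entries of $y$ have nearly equal magnitudes, so the zero-sum constraint can be met by selecting equally many positive and negative entries. With about $k$ selections per block, this balancing costs about $1-1/(4k)$ units, which is less than the unit gained.

The theorem also concerns estimation. When the true signal is zero, $N-e_K(T)$ is the mean squared error of the maximum likelihood $K$-sparse estimate in unit white noise. Orthogonal columns are thus not the worst case for overfitting noise.

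## 4. APPROXIMATION ERROR BOUNDS FOR GENERAL SPECTRA

If the spectrum is not flat, arbitrarily small perturbations improve the KL basis.

**Theorem 2** *Let $f$ be nonconstant. Then*

$$D_{\rm basis}(\alpha)<D_{\rm orth}(\alpha)\qquad\text{for every }\alpha\in(0,1).$$

*For every $\epsilon>0$, a strict improvement is attained by bases within operator-norm distance $\epsilon$ of the KL basis.*

The next result gives the order of the optimal error at high resolution. Write $f_{\min}=\min f$. From (3), as $\delta\to0$,

$$D_{\rm orth}(1-\delta)\sim\frac\pi6\,\delta^3\Big(\int_0^1f(t)^{-1/2}dt\Big)^{-2}. \tag{5}$$

**Theorem 3** *There is an absolute constant $c_*<\pi/6$ such that, for every spectrum $f$,*

$$e^{-3}\le\liminf_{\delta\to0}\frac{D_{\rm basis}(1-\delta)}{f_{\min}\delta^3}\le\limsup_{\delta\to0}\frac{D_{\rm basis}(1-\delta)}{f_{\min}\delta^3}\le c_*. \tag{6}$$

The best basis is governed by the minimum of the spectrum, while the KL basis is governed by an average. For the first-order autoregressive spectrum $f(t)=|1-re^{2\pi it}|^{-2}$ with $r$ near $1$, the resulting gain exceeds $3.9$ dB.

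The strict inequality $c_*<\pi/6$ shows that orthonormal bases are also suboptimal for white noise at all $\alpha$ near $1$. The proof shows that a nearly singular basis can imitate an arrangement of affine hyperplanes. It then uses the kagome arrangement of lines, which tiles the plane by triangles and hexagons.

## 5. RATE-DISTORTION BOUNDS AT A GIVEN CONDITION NUMBER

Our final result determines how much a given amount of ill-conditioning can gain. Let $y\in\ell_2$ have independent centered Gaussian coordinates with nonincreasing variances $\sigma_j^2\sim cj^{-s}$, where $s>1$. A basis now means a bounded invertible operator $T$ on $\ell_2$, that is, a Riesz basis. Its condition number is $\|T\|\,\|T^{-1}\|$.

Let $D_{\rm Sh}(R)$ be the Shannon distortion-rate function of $y$, with total rate $R$ in nats. Reverse water-filling [11] at level $\sigma_n^2$ gives

$$R=\frac12\sum_{j\le n}\ln\frac{\sigma_j^2}{\sigma_n^2}\sim\frac{sn}2,\qquad D_{\rm Sh}(R)=n\sigma_n^2+\sum_{j>n}\sigma_j^2\sim\frac{cs}{s-1}\,n^{1-s}. \tag{7}$$

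**Theorem 4** *For every $\epsilon>0$ and all sufficiently large $\kappa$, the following hold.*

*(a) Every basis of condition number at most $\kappa$ satisfies*

$$\liminf_{K\to\infty}\frac{e_K(T)}{D_{\rm Sh}(2K\ln\kappa)}\ge1-\epsilon.$$

*(b) Some basis of condition number at most $\kappa$ satisfies*

$$\limsup_{K\to\infty}\frac{e_K(T)}{D_{\rm Sh}(2K\ln\kappa)}\le1+\epsilon.$$

For Brownian motion on $[0,1]$, the optimal error is therefore

$$\frac{1+o(1)}{\pi^2K\ln\kappa}$$

as $K\to\infty$ and then $\kappa\to\infty$. The KL basis has error of order $1/K$ [12]. The constant-factor optimality proved in [9] thus fails for Riesz bases, by a factor that Theorem 4 determines.

Part (b) embeds successive greedy encoding, as used in [4, 13], in a single basis. Part (a) cannot be obtained by counting subspaces as in (2), because there are infinitely many columns.

## 6. PROOFS

### 6.1. Block constructions and proof of Proposition 1

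The first lemma shows that sparsity need only be controlled on average, and that affine offsets are asymptotically free.

**Lemma 1** *Let $y$ have spectrum $f$. Partition all but $O(1)$ of its coordinates into blocks $y_j$ of bounded size. Give block $j$ an invertible matrix $T_j$, an offset $m_j$ of uniformly bounded norm, and a possibly randomized rule $u_j=u_j(y_j)$. Suppose*

$$\limsup\frac1N\sum_j\mathbf E\|u_j\|_0\le\alpha,\qquad\limsup\frac1N\sum_j\mathbf E\|y_j-m_j-T_ju_j\|^2\le D.$$

*Then there are bases with $\limsup e_K(T)/N\le D$. If all offsets vanish, the block-diagonal basis suffices.*

*Proof.* Replace each $u_j$ by zero independently with probability $\epsilon$. This adds $O(\epsilon N)$ to the error. By Chebyshev's inequality, the total sparsity is then at most $K-1$ with probability tending to one. On the exceptional event use the zero approximation, at expected cost $o(N)$.

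To supply the offsets, leave at least one coordinate vector $e_0$ outside the blocks. Replace the column $e_0$ by $e_0+m$, where $m$ concatenates the $m_j$. The matrix remains invertible. Giving this column coefficient one adds all the offsets, at the cost of one term and $O(1)$ error. Finally let $\epsilon\to0$. □

*Proof of Proposition 1.* (a) For orthonormal $T$,

$$e_K(T)+\lambda K\ge\sum_i\mathbf E\min\{v_ig^2,\lambda\},$$

where $v_i$ is the variance of the $i$th coefficient. The vector $(v_i)$ is a doubly stochastic image of the vector of eigenvalues, and each summand is concave in $v_i$. Hence the sum is at least $N\mathcal L(\lambda)-o(N)$. For equality, threshold the KL coefficients at the level that retains a mean fraction $\alpha$, and apply Lemma 1.

(b) Let $P_S$ project onto the span of the columns indexed by $S$. For $|S|=K$ we have $\|P_Sy\|^2\le\|T_S^{\mathsf T}y\|^2/(1-\eta)$. For any $z\in\mathbb R^M$ and $p=K/M$,

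$$\max_{|S|=K}\|z_S\|^2\le K\lambda_p+\sum_i(z_i^2-\lambda_p)_+. \tag{8}$$

For $z=T^{\mathsf T}y$, the right side has mean $M\psi(p)$.

(c) We use Gordon's inequality [14] in the form given in [15]. Let $A$, $h$, $h'$ have independent standard Gaussian entries. For compact sets of unit vectors $x$ and $w$, and continuous $\phi$,

$$\Pr\Big(\min_x\max_w\,\langle w,Ax\rangle+\phi(x)<0\Big)\le2\Pr\Big(\min_x\max_w\,\langle h',w\rangle+\langle h,x\rangle+\phi(x)\le0\Big).$$

Take $A=[y,T]$, let $w$ range over the sphere, let $x=(x_0,v)$ with $v$ $K$-sparse, and put $\phi(x)=-t\sqrt N|x_0|$. The value on the right is at least

$$\|h'\|-|h_0|-\Big(t^2N+\max_{|S|=K}\|h_S\|^2\Big)^{1/2}.$$

By (8) and the law of large numbers, this is positive with probability tending to one if $t^2<1-\beta\psi(\alpha/\beta)$. Hence, with probability tending to one, $\|y-Tu\|\ge t\sqrt N$ for all $K$-sparse $u$. □

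### 6.2. Proof of Theorem 1

*One block.* Consider the basis $I_n+L\mathbf 1\mathbf 1^{\mathsf T}$ and a nonempty set $S$ of columns. As $L\to\infty$, their span converges to the orthogonal sum of $\mathbb R\mathbf 1$ and the zero-sum vectors supported on $S$.

Let $\bar y$ be the mean of the block and put $Z=\sqrt n\,\bar y$. Using an auxiliary independent Gaussian $g$, set $x_i=y_i-\bar y+g/\sqrt n$. Then $Z,x_1,\dots,x_n$ are independent standard Gaussians, and

$$\lim_{L\to\infty}\|P_Sy\|^2=Q(S):=Z^2+\sum_{i\in S}x_i^2-\frac1{|S|}\Big(\sum_{i\in S}x_i\Big)^2. \tag{9}$$

Put $Q(\emptyset)=0$. By dominated convergence, it suffices to work with $Q$ and choose $L$ last.

Fix $z>0$ and define $\lambda$ by $n\Pr(g^2>\lambda)=z$. Let $a_1\ge a_2\ge\cdots$ be the positive $x_i$, and let $b_1\ge b_2\ge\cdots$ be the magnitudes of the negative ones. Let $J$ count the pairs $(a_j,b_j)$ with $a_j^2+b_j^2>2\lambda$, and let $S$ consist of the corresponding $2J$ indices. When $J\ge1$,

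$$Q(S)-\lambda|S|=Z^2+\sum_{j\le J}(a_j^2+b_j^2-2\lambda)-\frac1{2J}\Big(\sum_{j\le J}(a_j-b_j)\Big)^2. \tag{10}$$

We truncate this rule at a level $m$: replace $S$ by $\emptyset$ unless $J\le m$ and $|x_i^2-\lambda|\le m$ for all $i\in S$. The last term of (10) is then $O(m^3/\lambda)$, which vanishes as $n\to\infty$.

*The Poisson limit.* For fixed $t$,

$$\Pr(g^2>\lambda+t)/\Pr(g^2>\lambda)\to e^{-t/2}\qquad(\lambda\to\infty). \tag{11}$$

By the Poisson approximation to the multinomial distribution, the sequences $(a_j^2-\lambda)$ and $(b_j^2-\lambda)$ converge jointly, in finite-dimensional distributions, to

$$2\ln\frac z{2\Gamma_j}\quad\text{and}\quad2\ln\frac z{2\Gamma_j'}.$$

Here $\Gamma_j$ and $\Gamma_j'$ are the arrival times of two independent unit-rate Poisson processes. Put $\xi_j=2\sqrt{\Gamma_j\Gamma_j'}$.

Let $n\to\infty$, using bounded convergence and the independence of $Z$. Then let $m\to\infty$, using monotone convergence. This gives

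$$\mathbf E|S|\to k:=2\sum_j\Pr(\xi_j<z),$$

$$\mathbf E[Q(S)-\lambda|S|]\to V:=\Pr(\xi_1<z)+4\sum_j\mathbf E\Big(\ln\frac z{\xi_j}\Big)_+.$$

Write $\mathsf I_\nu,\mathsf K_\nu$ for the modified Bessel functions. The product $\Gamma_j\Gamma'_j$ has density $2t^{j-1}\mathsf K_0(2\sqrt t)/((j-1)!)^2$. Hence $\xi_1$ has density $t\mathsf K_0(t)$, and the densities of all the $\xi_j$ sum to $t\,\mathsf I_0(t)\mathsf K_0(t)$.

The identities $\mathsf I_0'=\mathsf I_1$, $\mathsf K_0'=-\mathsf K_1$, $(t\mathsf I_1)'=t\mathsf I_0$ and $(t\mathsf K_1)'=-t\mathsf K_0$ now give

$$k=z^2(\mathsf I_0\mathsf K_0+\mathsf I_1\mathsf K_1),\qquad V=1-z\mathsf K_1+2k-2z\,\mathsf I_1\mathsf K_0, \tag{12}$$

with all functions evaluated at $z$. Both formulas can be checked by differentiating in $z$ and letting $z\to0$.

*Comparison with thresholding.* Fix a small $\epsilon>0$ and then a large $m$. For small $p$, take $n=\lfloor(1-\epsilon)k/p\rfloor$, so that $\mathbf E|S|\ge np$. Discard the selection at random to make the mean sparsity exactly $np$. The mean captured energy per coordinate is then

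$$p\,\frac{\mathbf EQ(S)}{\mathbf E|S|}\ge p\,(\lambda+V/k-\epsilon).$$

As $p\to0$, (11) and the Gaussian tail expansion give

$$\lambda=\lambda_p-2\ln\frac z{(1-\epsilon)k}+o(1),\qquad\frac{\psi(p)}p=\lambda_p+2+o(1).$$

The captured energy therefore exceeds $\psi(p)$ by at least $p\,[\Delta(z)-O(\epsilon)-o(1)]$, where

$$\Delta(z)=\frac{1-z\mathsf K_1-2z\,\mathsf I_1\mathsf K_0}k-2\ln\frac zk. \tag{13}$$

The large-argument expansions of the Bessel functions give $\Delta(z)\sim1/(4z^2)$, which is positive. For an explicit constant, take $z=5$, where

$$\mathsf I_0\mathsf K_0\approx0.1005450,\quad\mathsf I_1\mathsf K_1\approx0.0984283,\quad\mathsf I_1\mathsf K_0\approx0.0898252,\quad\mathsf K_1\approx0.0040446.$$

Then $k\approx4.97433$ and $\Delta(5)>0.00609$. By Lemma 1, for every sufficiently small sparsity ratio $p$, the block-diagonal basis asymptotically captures energy at least

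$$\psi(p)+0.006\,p \tag{14}$$

per coordinate. This proves the case $\beta=1$.

*Redundant frames.* Let $T_0$ be this basis in $\mathbb R^M$ with $p=\alpha/\beta$. Put $T=GT_0$, where $G$ is an independent $N\times M$ standard Gaussian matrix. The vector $y'=G^{\mathsf T}y/\|y\|$ is white. Let $x$ be its best $K$-term approximation in $T_0$, and put $W=\|x\|^2=\langle x,y'\rangle$.

The function $\sqrt W=\max_{|S|=K}\|P_Sy'\|$ is 1-Lipschitz in $y'$. Gaussian concentration and (14) give $W/N\ge w-o(1)$ in probability, where $w=\beta\psi(p)+0.006\alpha$.

The component of $Gx$ along $y$ has length $W$. Its orthogonal component has squared length $W\chi^2_{N-1}$, with the chi-square variable independent of $W$. Projection onto $Gx$ therefore captures the fraction $W/(W+\chi^2_{N-1})$ of the energy of $y$. Asymptotically this is at least

$$\frac w{1+w}\ge w-w^2.$$

Since $w=O(\alpha\ln(e\beta/\alpha))$, we have $w^2\le0.001\alpha$ when $c_0$ is small. Thus (4) holds on average over $G$, and hence for some full-rank realization. □

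### 6.3. Proof of Theorem 2

Fix $\lambda>0$ and define

$$W(t)=\min\{t^2,\lambda\},\qquad r(t)=t\,\mathbf 1_{\{t^2\le\lambda\}},\qquad H(t)=t-r(t).$$

Take two coordinates $y_1,y_2$ with variances $\sigma_1^2<\sigma_2^2$. Use the columns $(1,b)^{\mathsf T}$ and $(0,1)^{\mathsf T}$, with the rule

$$r_2=r(y_2),\qquad v=y_1+br_2,\qquad u_1=H(v),\qquad u_2=H(y_2-bu_1).$$

The squared error plus $\lambda\|u\|_0$ equals

$$W(v)-2b\,r(v)r_2+b^2r_2^2+W(y_2-bH(v)). \tag{15}$$

We expand its mean as $b\to0$. All remainders below are uniform for $(\sigma_1,\sigma_2,\lambda)$ in compact subsets of $(0,\infty)^3$.

Let $\theta_i=\mathbf E\,r(y_i)^2/\sigma_i^2\in(0,1)$. Differentiating the Gaussian density and using $W'=2r$ gives

$$\mathbf E\,r(y_i+t)=\theta_it+O(t^2),\qquad\mathbf EW(y_i+t)=\mathbf EW(y_i)+\theta_it^2+O(|t|^3). \tag{16}$$

Conditioning on $y_2$, the first three terms of (15) have mean

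$$\mathbf EW(y_1)+b^2(1-\theta_1)\theta_2\sigma_2^2+O(|b|^3). \tag{17}$$

For the last term, the law of $(v,y_2)$ has density $1+br_2y_1/\sigma_1^2+O(b^2)$, in $L^2$, with respect to the law of $(y_1,y_2)$. Put

$$X=W(y_2-bH(y_1))-W(y_2).$$

Since $W$ is Lipschitz and piecewise smooth, $X=-2br_2H(y_1)+o(b)$ in $L^2$. By (16),

$$\mathbf EX=b^2(1-\theta_1)\theta_2\sigma_1^2+O(|b|^3).$$

The last term of (15) thus has mean

$$\mathbf EW(y_2)+b^2(1-\theta_1)\theta_2(\sigma_1^2-2\sigma_2^2)+o(b^2).$$

Adding (17), the mean of (15) is

$$\mathbf EW(y_1)+\mathbf EW(y_2)-b^2(1-\theta_1)\theta_2(\sigma_2^2-\sigma_1^2)+o(b^2). \tag{18}$$

Choose two intervals of equal length such that the maximum of $f$ on the first is below its minimum on the second. Pair their coordinates in order and apply the rule above. Threshold all other coordinates.

Let $\alpha_b(\lambda)$ and $D_b(\lambda)$ be the limiting mean sparsity and error per coordinate. The function $\alpha_b(\lambda)$ is jointly continuous, and $\alpha_0$ decreases strictly from $1$ to $0$. For small $b$ there is therefore a $\lambda_b$, in a fixed compact subset of $(0,\infty)$, with $\alpha_b(\lambda_b)=\alpha$. By (18) and (3), for small $b\neq0$,

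$$D_b(\lambda_b)<\mathcal L(\lambda_b)-\lambda_b\alpha\le D_{\rm orth}(\alpha).$$

Lemma 1 completes the proof. The resulting basis is at distance $|b|$ from the KL basis. □

### 6.4. Proof of Theorem 3

Normalize $f_{\min}=1$.

*Lower bound.* Write $y=y_0+y_1$, with $y_0$ white and $y_1$ independent of it. Given $y_1$, a $K$-term approximation of $y$ in $T$ yields a $(K+1)$-term approximation of $y_0$ in $[T,y_1]$ with the same error. Apply (2) with $\alpha=1-\delta$ and $R=\delta\ln(e/\delta)+O(\delta^2)$. The result is $(1+o(1))e^{-3}\delta^3$.

*Bases from line arrangements.* Take $n$ lines $\{z\in\mathbb R^2:(Az)_i=o_i\}$, where $A$ is $n\times2$ of rank two. Choose $B$ so that $[A,B]$ is invertible, and put

$$T_\epsilon=[A,\epsilon B]^{-1},\qquad m=T_\epsilon o.$$

A point $(z,z')\in\mathbb R^2\times\mathbb R^{n-2}$ equals $m+T_\epsilon u$ with $u=Az+\epsilon Bz'-o$.

Let $I$ index no line, one line, or two crossing lines. Let $F_I$ be their intersection, with $F_\emptyset=\mathbb R^2$. To approximate a block $(y^\circ,y')$, take $z'=y'$ and let $z$ be the projection of $y^\circ$ onto

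$$\{z:A_Iz=o_I-\epsilon B_Iy'\}.$$

Then $u_I=0$. As $\epsilon\to0$, the squared error converges in mean to $\operatorname{dist}(y^\circ,F_I)^2$.

By Lemma 1, we may therefore save $|I|$ coefficients in a block of size $n$ at this error, with $I$ chosen according to $y^\circ$.

*Three periodic arrangements.* Let $a_1,a_2,a_3$ be unit vectors in the plane with sum zero, and let $h=2\sqrt3$. The $i$th family consists of the lines $\langle a_i,z\rangle\in h(\mathbb Z+\frac12)$. For an arrangement made of $j$ of these families, define

$$G(z)=\max_I\big[\,|I|-\operatorname{dist}(z,F_I)^2\big].$$

The length of line per unit area is $j/h$. We will bound the spatial mean of $G$ from below by $j\ell_j/h$, so that $\ell_j$ is a gain per unit length. For one family,

$$\ell_1=\int_{-1}^1(1-t^2)\,dt=\tfrac43.$$

For two or three families, place a crossing at the origin with one of its lines along the first axis. Then

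$$G(x_1,x_2)\ge\max\{0,\ 1-x_2^2,\ 2-x_1^2-x_2^2\}.$$

Let $\Phi(\phi,d)$ be the integral of the right side over the triangle $0\le x_1\le d$, $0\le x_2\le x_1\tan\phi$. For $\phi\le\pi/4$, direct integration gives

$$\Phi(\phi,1)=\tfrac34\tan\phi-\tfrac1{12}\tan^3\phi.$$

For $d=1$, angles beyond $\pi/4$ contribute $\int_0^{\sqrt2}(2-r^2)r\,dr=1$ per radian. Hence

$$\Phi(\tfrac\pi6,1)=\frac{13}{18\sqrt3},\qquad\Phi(\tfrac\pi3,1)=\frac23+\frac\pi{12}.$$

Also,

$$\Phi(\tfrac\pi6,3)=\int_0^1(1-t^2)(3-\sqrt3\,t)\,dt+\int_0^1(1-t^2)\frac t{\sqrt3}\,dt=2-\frac1{2\sqrt3}.$$

Two families cut the plane into rhombi of side $4$ with angles $\pi/3$ and $2\pi/3$. Three families cut it into equilateral triangles and regular hexagons of side $2$, with one of each adjacent to every edge. Divide each face into right triangles by joining its incenter to its vertices and to the points where its incircle touches the sides. This shows that we may take

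$$\ell_2=\tfrac12\big[\Phi(\tfrac\pi6,3)+\Phi(\tfrac\pi3,1)\big],\qquad\ell_3=\Phi(\tfrac\pi6,1)+\Phi(\tfrac\pi3,1).$$

Although $\ell_2<\ell_1$, we have

$$\gamma:=2(\ell_2-\ell_1)+3(\ell_3-\ell_1)=\frac\pi3+\frac5{3\sqrt3}-2>0.009. \tag{19}$$

*A finite Gaussian block.* Scale the three families by $\tau$. From family $i$, keep only the lines in the strip $|\langle a_i,z\rangle|\le w/2$. For fixed $w$ and $\tau\to0$, this leaves $n\sim3w/(h\tau)$ lines.

Use blocks of this size. Assign the coordinates of smallest variance to the two positions $y^\circ$ in each block. They form a fraction $2/n$ of all coordinates, so their variances tend uniformly to $1$ as $N\to\infty$ and then $\tau\to0$.

Choose $I$ to maximize $\tau^2|I|-\operatorname{dist}(y^\circ,F_I)^2$. This choice involves only lines within distance $\sqrt2\,\tau$ of $y^\circ$. Away from the edges of the strips, both $|I|$ and $\operatorname{dist}(y^\circ,F_I)^2/\tau^2$ are therefore bounded periodic functions of $y^\circ/\tau$ on each region that the strips cut out. Averaging against the Gaussian density gives constants $c_1,c_2$ such that

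$$\frac{\mathbf E|I|}n=(c_1+o(1))\tau,\qquad\frac{\mathbf E\operatorname{dist}(y^\circ,F_I)^2}n=(c_2+o(1))\tau^3. \tag{20}$$

Moreover,

$$c_1-c_2\ge\frac1{3w}\sum_{j=1}^3j\ell_jp_j,$$

where $p_j$ is the standard Gaussian measure of the set of points lying in exactly $j$ strips.

We have $\sum_jjp_j=3w/\sqrt{2\pi}+O(w^3)$. The triple overlap is a hexagon of area $\sqrt3w^2/2$. The points in exactly two strips form six triangles of the same total area. Hence $p_2$ and $p_3$ both equal $\sqrt3w^2/(4\pi)+O(w^4)$, and

$$c_1-c_2\ge\frac4{3\sqrt{2\pi}}+\frac{\sqrt3\,\gamma}{12\pi}\,w-O(w^2).$$

By (19), we can fix $w$ so small that $c_1-c_2>4/(3\sqrt{2\pi})$.

Given $\delta$, choose $\tau$ slightly larger than $\delta/c_1$. By (20) and Lemma 1, the upper limit in (6) is at most $c_*:=c_2/c_1^3$. The arithmetic–geometric mean inequality gives $c_2(c_1-c_2)^2\le4c_1^3/27$. Therefore

$$c_*\le\frac4{27(c_1-c_2)^2}<\frac\pi6.\qquad\square$$

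### 6.5. Proof of Theorem 4

Put $\Lambda=\ln\kappa$. Limits are taken first as $K\to\infty$ and then as $\kappa\to\infty$.

*Part (a).* We convert the basis into a vector quantizer of rate about $2K\Lambda$. Normalize $\|T\|=1$, so that $\|T^{-1}\|\le\kappa$.

Split $y=y^{\rm h}+y^{\rm t}$ into its first $K$ coordinates and the rest. Let $\Pi$ project onto coordinates $K+1,\dots,n$, where $n=\lceil K\Lambda^2\rceil$. Put

$$\rho^2=2\,\mathbf E\|y^{\rm t}\|^2\asymp K^{1-s},\qquad r=\rho\Lambda^{-s}.$$

Condition on $y^{\rm h}$ and consider

$$\mathcal U=\{u:\|u\|_0\le K,\ \|y^{\rm h}-Tu\|\le2\rho\}.$$

This set has diameter at most $4\kappa\rho$, and $\Pi T\mathcal U$ lies in the ball of radius $2\rho$. We claim that $\Pi T\mathcal U$ has a $2r$-net $\mathcal C$ with

$$\ln|\mathcal C|\le K(2\Lambda+O(\ln\Lambda)). \tag{21}$$

Assume $\mathcal U$ is nonempty, and fix $u^0\in\mathcal U$. Call a column $t_i$ *heavy* if $\|\Pi t_i\|>\zeta:=\Lambda^{-s-1}/\kappa$, and *light* otherwise. Since $\sum_i\|\Pi t_i\|^2\le n$, there are at most $n/\zeta^2$ heavy columns. For $u\in\mathcal U$, write

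$$\Pi Tu=\Pi Tu_{\rm heavy}+\Pi Tu^0_{\rm light}+\Pi T(u-u^0)_{\rm light}. \tag{22}$$

The first term lies in one of at most $(en/(K\zeta^2))^K=\exp\{K(2\Lambda+O(\ln\Lambda))\}$ subspaces of dimension at most $K$. The second term is fixed.

For the third term, let $h$ be standard Gaussian on the range of $\Pi$, and put $h_i=\langle h,\Pi t_i\rangle$. Apply the bound $\mathbf E(vg^2-t)_+\le2ve^{-t/(2v)}$ with $t=6\zeta^2\Lambda$. The expected sum of the $2K$ largest values of $h_i^2$ over light columns is at most

$$12K\zeta^2\Lambda+2n\kappa^{-3}=O(K\zeta^2\Lambda).$$

By Cauchy–Schwarz, the set of possible third terms has Gaussian width $O(\kappa\rho\zeta\sqrt{K\Lambda})=O(r\sqrt K)$. Sudakov's inequality [16] states that a set of Gaussian width $\omega$ is covered by $\exp(O(\omega^2/r^2))$ balls of radius $r$. So $e^{O(K)}$ balls suffice here.

It follows that $\Pi T\mathcal U$ is within $r$ of a union of $\exp\{K(2\Lambda+O(\ln\Lambda))\}$ affine subspaces of dimension at most $K$. Within the ball of radius $3\rho$, each of these has an $r$-net of size at most $(9\rho/r)^K$. This proves (21).

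Add the zero vector to $\mathcal C$. On the event $\|y^{\rm t}\|\le\rho$, every $K$-sparse $u$ satisfies

$$\operatorname{dist}(\Pi y,\mathcal C)\le\|y-Tu\|+2r.$$

Indeed, if $\|y-Tu\|\le\rho$ then $u\in\mathcal U$, and otherwise the zero codeword suffices. The complementary event contributes $o(K^{1-s})$ to the mean squared distance, because $\|y^{\rm t}\|^2$ has vanishing relative variance.

The codebook depends only on $y^{\rm h}$, which is independent of $\Pi y$. Shannon's converse [11] therefore applies to $\Pi y$ at the rate (21).

In (7), the water level at this rate has index of order $K\Lambda$. Removing the first $K$ coordinates changes the rate by $O(K\ln\Lambda)$. Removing them and the coordinates beyond $K\Lambda^2$ changes the distortion by a vanishing fraction. Consequently,

$$\sqrt{e_K(T)}+2r\ge(1-o(1))\sqrt{D_{\rm Sh}(2K\Lambda)}.$$

Since $r^2=O(K^{1-s}\Lambda^{-2s})$ is negligible compared with $(K\Lambda)^{1-s}$, part (a) follows.

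*Part (b).* Fix a small $\epsilon>0$. Put $\eta=\Lambda^{-s}$ and $B=\lfloor(\eta\kappa/9)^2\rfloor$, so that $\ln B\sim2\Lambda$.

For large $B$ and then all large $d$, there is a $d\times Bd$ matrix $F$ with unit columns $F_i$ and $\|F\|\le2\sqrt B$ such that, for every $v\in\mathbb R^d$, at least $d$ columns satisfy

$$\langle F_i,v\rangle^2\ge\frac{2(1-\epsilon)\ln B}d\,\|v\|^2. \tag{23}$$

To see this, take a standard Gaussian matrix $G$ and a $(3\sqrt B)^{-1}$-net of the unit sphere of size at most $(9\sqrt B)^d$. Put $t=\sqrt{(2-\epsilon)\ln B}$. For a net point $v$, the expected number of entries of $G^{\mathsf T}v$ exceeding $t+1$ in magnitude is at least $B^{\epsilon/4}d$. Chernoff's inequality and a union bound give at least $2d$ such entries at every net point, with probability tending to one.

With probability tending to one, we also have $\|G\|\le\frac32\sqrt{Bd}$, and all column norms are $(1+o(1))\sqrt d$. Moving from a net point to a unit vector that it covers then changes fewer than $d$ entries by more than $1$. Normalizing the columns proves (23).

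Now reserve the coordinates indexed by perfect squares. Divide the others into bands according to the intervals $[(1+\epsilon)^m,(1+\epsilon)^{m+1})$. Join each band, of size $d$, with the next $Bd$ unused reserved coordinates. On the resulting block use the matrix

$$\begin{pmatrix}\sqrt B\,I_d&F\\0&\eta I_{Bd}\end{pmatrix},$$

taking $F=0$ for the finitely many bands too small for (23). This matrix has norm at most $3\sqrt B$, and its inverse has norm at most $3/\eta$. The direct sum $T$ therefore has condition number at most $\kappa$.

Given $K$, put $n=\lfloor(1-C\epsilon)\,2K\ln B/s\rfloor$, with a constant $C$ to be fixed below. Encode as follows.

1. Reproduce exactly the longest initial run of blocks with total dimension at most $\epsilon K$. The number of reserved coordinates in this run is proportional to $K$. The remaining reserved coordinates thus have total variance $O(K^{1-2s})$, which is negligible.

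2. For the other bands starting below $\epsilon K$, reproduce the band coordinates with the first $d$ columns of the block. This uses at most $2\epsilon K$ terms.

3. For a band starting in $[\epsilon K,n]$, with largest variance $\bar\sigma^2$, run matching pursuit on $F$, without repeating columns, for
$$k=\left\lceil\frac{d\ln(\bar\sigma^2/\sigma_n^2)}{2(1-\epsilon)\ln B}\right\rceil$$
steps. We have $k\le d$ for large $\kappa$. By (23), the expected residual energy of the band is at most $d\sigma_n^2$.

4. Set all other coefficients to zero.

By (7), step 3 uses at most $(1+O(\epsilon))sn/(2\ln B)$ terms. A sufficiently large $C$, independent of $\epsilon$, therefore keeps the total at most $K$.

In matching pursuit with distinct unit columns, the squared coefficients sum to at most the input energy. These coefficients are independent of the reserved coordinates. Step 3 therefore adds error at most

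$$\eta^2\sum_{j\ge\epsilon K}\sigma_j^2=O\big(\Lambda^{-2s}(\epsilon K)^{1-s}\big)$$

in the reserved coordinates. This is negligible compared with $(K\Lambda)^{1-s}$. The error in the band coordinates is at most

$$(1+\epsilon)n\sigma_n^2+\sum_{j>n}\sigma_j^2=(1+O(\epsilon)+o(1))\,D_{\rm Sh}(2K\Lambda).$$

Since $\epsilon$ was arbitrary, part (b) follows. □
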